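# Exact Local Moment Matching to Sample from Contractive Auto-Encoders at a Fixed Penalty

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bengio, Alain and Rifai argued that a contractive auto-encoder learns local moments of the data, and that a Gaussian Markov chain built on these moments samples a smoothed version of the data distribution. Their argument requires a smoothing scale that tends to zero. We show that the chain has no smoothing bias. Fix the penalty, and take any regular auto-encoder whose symmetrized Jacobian is uniformly positive definite. For every data distribution with a finite second moment, the total variation error of the chain is at most a constant times $\sqrt{\text{excess risk}}+\sqrt{\text{step size}}$. The exponent of the excess risk is optimal, and the denoising criterion admits no polynomial bound of this kind. One auto-encoder, with a penalty that does not shrink with the sample size, then attains the minimax rate of density estimation. We also prove that in the plane the optimal auto-encoder determines a smooth positive density at every penalty.

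## 1 Introduction

An unsupervised learner is useful as a generative model only if its training criterion ties it to the distribution of the data. For maximum likelihood the tie is Pinsker's inequality: a model whose expected log-loss is within $\varepsilon$ of the optimum is within $\sqrt{\varepsilon/2}$ of the data in total variation.

Regularized auto-encoders (Vincent et al., 2008; Rifai et al., 2011) are trained without a likelihood. They fit a reconstruction function $r:\mathbb R^d\to\mathbb R^d$ that stays close to the identity on the data and is insensitive to its input. *Does such a function determine the data distribution $p$? If it is only nearly optimal, how good are the samples drawn from it?*

The starting point is the work of Bengio, Alain and Rifai (2012). They interpret the optimal $r$ and its Jacobian as a local mean and a local covariance, and argue that Gaussian steps with these moments roughly reproduce the local moments of $p$. The argument assumes vanishing neighborhoods, still smaller steps and exact optimization, and gives no error bound. They leave finite steps and constrained learners as open questions.

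This paper makes four contributions. First, Section 3.3 shows that the asymptotic distribution $\pi_h$ of their chain, run with step size $h$, satisfies
$$
\mathrm{TV}(\pi_h,p)\le C\big(\sqrt{\mathcal E_p(r)}+\sqrt h\,\big),
$$
where $\mathcal E_p(r)$ is the excess of the training criterion over its infimum. No term accounts for smoothing, and $C$ does not depend on $p$. Second, Section 3.4 shows that the optimal auto-encoder meets the hypotheses of this bound for a class of possibly multimodal densities, over a range of penalties that does not depend on the dimension. Third, Section 3.5 shows that in the plane the optimal auto-encoder determines the density at every penalty, including those for which the chain is undefined. Finally, Section 4 derives the minimax rate and separates the contractive criterion from the denoising one.

## 2 The Contractive Criterion and Its Excess Risk

We write $|\cdot|$ for the Euclidean and Frobenius norms, and $A:B=\operatorname{tr}(A^TB)$. Let $J=Dr$ and $S=(J+J^T)/2$. For a penalty $\alpha>0$ and a distribution $p$ with finite second moment, the criterion of Bengio et al. (2012) is
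$$
\mathcal L_p(r)=\int\big(|r(x)-x|^2+\alpha|J(x)|^2\big)\,dp(x). \tag{1}
$$
The excess risk is $\mathcal E_p(r)=\mathcal L_p(r)-\inf\mathcal L_p$, where the infimum is over $C^1$ maps with bounded Jacobian. It includes the effects of limited capacity, finite data and imperfect optimization. We also write $\|\varphi\|_p^2=\int(|\varphi|^2+\alpha|D\varphi|^2)\,dp$.

### 2.1 The Sampling Algorithm

The chain moves toward the reconstruction and adds noise shaped by the Jacobian:
$$
X_{k+1}\sim\mathcal N\big(X_k+h(r(X_k)-X_k),\;2h\alpha S(X_k)\big). \tag{2}
$$
This is the chain of Bengio et al. (2012) with its two proportionality constants specified. It is the Euler scheme for the diffusion with generator
$$
\mathcal Au=a:\nabla^2u+b\cdot\nabla u,\qquad a=\alpha S,\quad b(x)=r(x)-x. \tag{3}
$$

Call a pair $(a,b)$ **admissible**, with constants $0<\kappa\le1\le K$, if for all $x,y$:

- **(A1)** $\kappa I\preceq a(x)\preceq KI$.
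- **(A2)** $|a(x)-a(y)|+|b(x)-b(y)|\le K|x-y|$ and $|b(0)|\le K$.
- **(A3)** $(b(x)-b(y))\cdot(x-y)\le K|x-y|-\kappa|x-y|^2$.

A $C^1$ map $r$ is admissible if its pair (3) is. Condition (A1) makes (2) a nondegenerate Gaussian step. Condition (A3) holds if $r$ is a strict contraction plus a bounded map. These conditions concern the trained model alone. Unless stated otherwise, $C$ denotes constants that depend only on $d,\alpha,\kappa,K$.

## 3 Local Moment Matching Without Smoothing Bias

### 3.1 Previous Related Work

Sampling from contractive auto-encoders began with Rifai et al. (2012). Alain and Bengio (2014) derived the Euler–Lagrange equation of (1) and the expansion $r(x)=x+\alpha\nabla\log p(x)+o(\alpha)$, which justifies approximate sampling as $\alpha\to0$.

For denoising auto-encoders, Bengio et al. (2013) obtain consistency at fixed noise by learning the entire conditional law of the clean input. Zhang et al. (2023) approximate that law by a Gaussian with the same two moments. Hyvärinen (2024), Beyler and Bach (2025) and Liang (2025) reduce the smoothing bias to higher order in the noise. Score matching (Hyvärinen, 2005) is unbiased but uses a different criterion. Diffusion models attain minimax rates by learning over a range of noise levels (Oko et al., 2023; Dou et al., 2024).

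Our consistency proof uses the generator form of Stein's method (Barbour, 1990). Its first step is related to the variational Stein kernels of Courtade et al. (2019), which correspond formally to $\alpha=\infty$. Gorham et al. (2019) and Fathi and Mikulincer (2020) prove stability of stationary laws in transport distances. We need total variation, with a variable diffusion matrix and no regularity of $p$. For this we use the cube decomposition of Calderón and Zygmund (1952).

Recovering $p$ from $r$ is a coefficient identification problem for an elliptic equation. Reconstruction from several solutions usually requires independence conditions on their derivatives (Bal and Uhlmann, 2013). Our planar result requires none. Its last step resembles Hopf's (1948) argument on surfaces without conjugate points.

Standard elliptic estimates are quoted from Gilbarg and Trudinger (2001), abbreviated GT.

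### 3.2 Convergence of the Sampling Procedure

**The chain.** By (A2) and (A3), $b(x)\cdot x\le2K|x|-\kappa|x|^2$. Hence for $0<h\le h_0=\kappa/(4K^2)$,
$$
\mathbb E\big[|X_{k+1}|^2\mid X_k\big]\le(1-\kappa h/2)|X_k|^2+Ch .
$$
The transition density is positive and continuous. By the drift criterion (Meyn and Tweedie, 2009, Theorem 15.0.1), the chain converges in total variation from every starting point to a law $\pi_h$, and $\int|x|^2d\pi_h\le C$.

**The diffusion.** The following facts are proved in Appendix A.

**Lemma 1.** *Let $(a,b)$ be admissible, and consider the diffusion with generator $\mathcal A$.*

*(a) Copies $X,Y$ started at $x,y$ can be coupled to agree from a time $\zeta$ onward, with $\mathbb E\zeta\le C|x-y|$ and $\sup_t\mathbb E|X_t-Y_t|\le C|x-y|$.*

*(b) There is a unique stationary law $\pi$. It has a continuous density with $\pi(x)\le C(1+|x|)^{-d-3}$.*

*(c) If $\theta\in C_c^\infty$ and $0\le\theta\le1$, then $\mathcal Au=\theta-\int\theta\,d\pi$ has a solution $u\in C^{2,1/2}_{\rm loc}$ with $\sup|\nabla u|\le C$.*

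### 3.3 Consistency

The first variation of the criterion along a gradient field is the mean of the generator. Indeed, let $u\in C^2$ have bounded Hessian. Since $\nabla^2u$ is symmetric, $J:\nabla^2u=S:\nabla^2u$, and so
$$
\mathcal L_p(r+t\nabla u)=\mathcal L_p(r)+2t\int\mathcal Au\,dp+t^2\|\nabla u\|_p^2 .
$$
Minimizing over $t$ gives
$$
\Big|\int\mathcal Au\,dp\Big|\le\sqrt{\mathcal E_p(r)}\;\|\nabla u\|_p . \tag{4}
$$
Thus *at an optimum, $p$ solves the stationary equation of the sampler exactly, whatever the penalty.* The main theorem makes this quantitative.

**Theorem 2.** *Let $\alpha>0$ and let $r$ be admissible. For every distribution $p$ on $\mathbb R^d$ with finite second moment and every $0<h\le h_0$,*
$$
\mathrm{TV}(\pi,p)\le C\sqrt{\mathcal E_p(r)},\qquad
\mathrm{TV}(\pi_h,p)\le C\big(\sqrt{\mathcal E_p(r)}+\sqrt h\,\big).
$$

We would like to insert the solution from Lemma 1(c) into (4). For $d\ge2$, however, $\sup|\theta|$ does not bound $\nabla^2u$ pointwise, and $p$ may concentrate where this Hessian is large. We avoid the problem by making $\theta$ vanish around the places where $p$ concentrates.

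**Proposition 3.** *Let $(a,b)$ be admissible, and let $\nu$ be a probability measure with $m^2=\int(1+|x|^2)\,d\nu<\infty$. Put $[u]_\nu=\sup|\nabla u|+(\int|\nabla^2u|^2d\nu)^{1/2}$. If*
$$
\Big|\int\mathcal Au\,d\nu\Big|\le\varepsilon[u]_\nu\quad\text{for all }u\in C_c^\infty, \tag{5}
$$
*then $\mathrm{TV}(\nu,\pi)\le Cm\varepsilon$.*

*Proof.* **Step 1: reductions.** Let $X\sim\nu$, and let $Z$ be independent with a smooth density supported in the unit ball. Let $\nu_\eta$ be the law of $X+\eta Z$, and put $u_\eta(x)=\mathbb Eu(x+\eta Z)$. By (A2) and Jensen's inequality,
$$
\Big|\int\mathcal Au\,d\nu_\eta-\int\mathcal Au_\eta\,d\nu\Big|\le K\eta[u]_{\nu_\eta},\qquad [u_\eta]_\nu\le[u]_{\nu_\eta}.
$$
So $\nu_\eta$ satisfies (5) with $\varepsilon+K\eta$. Total variation is weakly lower semicontinuous, so we may assume that $\nu$ has a continuous density.

Moreover, (5) extends, with $C\varepsilon$ in place of $\varepsilon$, to all $u\in C^2$ with $[u]_\nu<\infty$. To see this, normalize $u(0)=0$ and apply (5) to mollifications of $\chi(x/L)u(x)$, where $\chi$ is a smooth cutoff. As $L\to\infty$, the gradients converge pointwise and stay below $C\sup|\nabla u|$, and the Hessians converge in $L^2(\nu)$. The drift is $\nu$-integrable, so we can pass to the limit.

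**Step 2: the test function.** Put $\omega=(\nu-\pi)_+$ and $\tau=\int\omega=\mathrm{TV}(\nu,\pi)$, and assume $\tau>0$.

Divide each unit lattice cube into closed dyadic cubes of side $1/\rho$, where $\rho$ is the least power of two that is at least $1$ plus the distance of the lattice cube from the origin. Call the resulting cubes *roots*. For a root $R$, let $\rho_R$ be this number and put $w_R=\rho_R^{-d-3}$. On the concentric triple $3R$ we have $1+|x|\asymp\rho_R$. Therefore
$$
\pi\le Cw_R\ \text{ on }3R,\qquad \sum_Rw_R\rho_R^2|R|\le C. \tag{6}
$$

Call a dyadic cube $Q\subseteq R$ *heavy* if $\int_Q\omega>\Lambda w_R|Q|$, and let $\mathcal Q$ be the family of maximal heavy cubes. Their interiors are disjoint, so (6) gives $\sum_{Q\in\mathcal Q}\pi(3Q)\le C\tau/\Lambda$. Fix the constant $\Lambda$ so that this is at most $\tau/2$.

The set $O=\{\pi>\nu\}\setminus\bigcup_{Q\in\mathcal Q}3Q$ is open. Indeed, $\omega$ vanishes near any compact subset of $\{\pi>\nu\}$, so only finitely many of the cubes $3Q$ meet that subset. Also $\int_O(\pi-\nu)\ge\tau/2$. Choose $\theta\in C_c^\infty(O)$ with $0\le\theta\le1$ and $\int\theta(\pi-\nu)\ge\tau/4$. The solution $u$ from Lemma 1(c) satisfies
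$$
\Big|\int\mathcal Au\,d\nu\Big|\ge\tau/4,\qquad\sup|\nabla u|\le C. \tag{7}
$$

**Step 3: local Hessian bounds.** Put $s=d+1$, and write $\langle f\rangle_E$ for the Lebesgue average of $f$ over $E$. Rescaling a root, or any smaller cube inside it, to unit size leaves coefficients with bounded Lipschitz norms, because $|b|\le C\rho_R$ on $3R$.

The oscillation of $u$ on $3R$ is at most $C/\rho_R$. The interior $W^{2,2s}$ estimate (GT, Theorem 9.11) therefore gives $\langle|\nabla^2u|^{2s}\rangle_{2R}\le C\rho_R^{2s}$. Let $H_R^s$ be the uncentered maximal function of $|\nabla^2u|^s1_{2R}$. Then $|\nabla^2u|\le H_R$ on $R$, and the $L^2$ maximal inequality gives
$$
\langle H_R^2\rangle_R\le\langle H_R^{2s}\rangle_R^{1/s}\le C\rho_R^2. \tag{8}
$$

Let $Q\in\mathcal Q$ lie in $R$ and have side $\ell$. Let $u_Q$ be the affine function such that $u-u_Q$ and its gradient have mean zero on $2Q$. The Poincaré and Morrey inequalities give
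$$
\sup_{2Q}|u-u_Q|\le C\ell^2\langle|\nabla^2u|^s\rangle_{2Q}^{1/s}.
$$
Since $\theta=0$ on $2Q$, we have there $\mathcal A(u-u_Q)=-\int\theta\,d\pi-b\cdot\nabla u_Q$. This function is $C$-Lipschitz and bounded by $C\rho_R$. The interior Schauder estimate (GT, Theorem 6.2) yields
$$
\sup_Q|\nabla^2u|\le C\big(\langle|\nabla^2u|^s\rangle_{2Q}^{1/s}+\rho_R\big)\le C\big(\inf_QH_R+\rho_R\big). \tag{9}
$$

**Step 4: summation.** If $R$ is itself heavy, (8) and (9) give $\sup_R|\nabla^2u|\le C\rho_R$. Hence $\int_R|\nabla^2u|^2\omega\le C\int_R(1+|x|^2)\,d\nu$.

Otherwise each $Q\in\mathcal Q$ inside $R$ has a parent that is not heavy, so $\int_Q\omega\le2^d\Lambda w_R|Q|$. On the rest of $R$ we have $\omega\le\Lambda w_R$. By (8) and (9),
$$
\int_R|\nabla^2u|^2\omega\le Cw_R\int_R(H_R^2+\rho_R^2)\le Cw_R\rho_R^2|R|.
$$
The last bound also holds for $\int_R|\nabla^2u|^2\pi$ on every root. Since $\nu\le\pi+\omega$, summing with (6) gives $[u]_\nu\le Cm$. Step 1 and (7) now give $\tau\le Cm\varepsilon$. ∎

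*Proof of Theorem 2.* We may assume $\mathcal E_p(r)\le1$. Taking $u=|x|^2/2$ in (4) gives
$$
\frac\kappa2\int|x|^2dp\le C+\Big(\int|x|^2dp+\alpha d\Big)^{1/2},
$$
so $\int|x|^2dp\le C$. By (4), $p$ satisfies (5) with $\varepsilon=C\sqrt{\mathcal E_p(r)}$. Proposition 3 gives the first bound. Appendix B proves $\mathrm{TV}(\pi_h,\pi)\le C\sqrt h$, which gives the second. ∎

The proof compares $r$ only with maps $r+\nabla u$. If $r$ is a gradient field, its excess risk may therefore be measured among gradient fields.

The square root of the excess risk cannot be improved. The map $r(x)=x/(1+\alpha)$ has $\pi=\mathcal N(0,I)$. For $p=\mathcal N(te_1,I)$, its excess risk is $(\alpha t/(1+\alpha))^2$, while $\mathrm{TV}(\pi,p)\asymp t$ as $t\downarrow0$.

### 3.4 The Minimizer of the Regularized Reconstruction Error

Theorem 2 is informative when admissible maps can have small excess risk. We now give conditions under which the minimizer itself is admissible.

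Let $p=e^{-V}$ with $V\in C^2$. Assume that $M_-I\preceq\nabla^2V\preceq M_+I$, where $M_-$ may be negative, and that $(I,-\nabla V)$ is admissible. Every compactly supported distribution convolved with a nondegenerate Gaussian is of this type.

Let $Y_t^x$ be the Langevin diffusion started at $x$, with generator $L=\Delta-\nabla V\cdot\nabla$ and semigroup $P_t$. Put $G_\alpha=\alpha^{-1}\int_0^\infty e^{-t/\alpha}P_t\,dt$ and $r_*=G_\alpha\mathrm{id}$. This is a local mean: the expected position of the diffusion after an exponential time of mean $\alpha$.

**Theorem 4.** *For every $\alpha>0$, the map $r_*$ minimizes (1), and $\mathcal E_p(r)=\|r-r_*\|_p^2$. It is admissible if either*

*(i) $\alpha(M_+-3M_-)<2$, or*

*(ii) $p$ is a product in some orthonormal basis.*

*Its constants depend only on $d,\alpha,M_\pm$ and those of $(I,-\nabla V)$. In both cases the sampler built on $r_*$ has $\pi=p$ and $\mathrm{TV}(\pi_h,p)\le C\sqrt h$.*

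*Proof.* Let $\Phi_t=DY_t^x$, which solves $\dot\Phi_t=-\nabla^2V(Y_t^x)\Phi_t$, and put $\bar\Phi_t(x)=\mathbb E\Phi_t$. This is the Jacobian of $x\mapsto\mathbb EY_t^x$, so Lemma 1(a) gives $|\bar\Phi_t|\le C$. Hence $r_*$ is $C^1$ with bounded Jacobian $J=\alpha^{-1}\int_0^\infty e^{-t/\alpha}\bar\Phi_t\,dt$.

The backward equation for the derivative flow and the Markov property give $\bar\Phi_t=I-\int_0^tP_s(\bar\Phi_{t-s}\nabla^2V)\,ds$. Therefore
$$
J=I-\alpha G_\alpha(J\nabla^2V).
$$
By Lemma 1(a), $|G_\alpha f(x)-G_\alpha f(y)|\le C\sup|f|\,|x-y|$. So $J$ is Lipschitz. The moment bound in Appendix A gives $|r_*(0)|\le C$, and (A2) follows.

Let $\kappa,K$ be the constants of $(I,-\nabla V)$. Two copies driven by the same noise satisfy $|Y_t^x-Y_t^y|\le e^{-\kappa t}|x-y|+K/\kappa$. Thus $|r_*(x)-r_*(y)|\le|x-y|/(1+\alpha\kappa)+K/\kappa$, which gives (A3).

It remains to bound $S$ from below. In case (i), put $c=(M_++M_-)/2$. The matrix $e^{ct}\Phi_t$ solves a linear equation whose coefficient has operator norm at most $c-M_-$. Hence $\|\Phi_t-e^{-ct}I\|_{\rm op}\le e^{-M_-t}-e^{-ct}$. Since $M_+>0$, condition (i) implies $1+\alpha M_->0$, and integration gives
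$$
S\succeq\Big(\frac2{1+\alpha c}-\frac1{1+\alpha M_-}\Big)I .
$$
The coefficient is positive by (i). In case (ii), $\Phi_t$ is diagonal with entries at least $e^{-M_+t}$, so $S\succeq(1+\alpha M_+)^{-1}I$.

Finally, $G_\alpha$ is symmetric on $L^2(p)$, so $\int r_*\cdot(\varphi-\alpha L\varphi)\,dp=\int x\cdot\varphi\,dp$ for $\varphi\in C_c^\infty$. Integration by parts gives
$$
\int\big((r_*-x)\cdot\varphi+\alpha J:D\varphi\big)\,dp=0. \tag{10}
$$
By cutoff and mollification this holds for $\varphi=r-r_*$. Expanding (1) gives the formula for $\mathcal E_p$, and Theorem 2 gives the last claim. ∎

**Some restriction on the penalty is necessary.** Consider
$$
V(x)=\tfrac12x_1^2-2\sqrt{1+x_1^2}+\tfrac12(x_2-x_1)^2 .
$$
Its critical points are a saddle at $0$ and minima at $\pm z$, where $z=(\sqrt3,\sqrt3)$. The descending gradient flow crosses the line $x\cdot z=0$ transversally except at three points, so the stable curve of the saddle meets this line in a countable set. Basins are open and $V$ is even, so some $x$ with $x\cdot z<0$ flows to $z$.

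Take $p\propto e^{-V/\epsilon}$ and $\alpha=\epsilon A$. Letting $\epsilon\to0$ and then $A\to\infty$ gives $r_*(x)\to z$, while $r_*(0)=0$. For suitable $\epsilon$ and $A$, we thus have $x\cdot(r_*(x)-r_*(0))<0$. Then $S$ has a negative eigenvalue somewhere, and (2) is undefined.

### 3.5 Identifying a Planar Density at Every Penalty

Even in this example the auto-encoder loses no information. For a smooth positive $p$ with finite second moment, (1) has a unique minimizer in the Hilbert space with norm $\|\cdot\|_p$. It satisfies (10), and by elliptic regularity it is a smooth solution of
$$
r-x=\alpha p^{-1}\operatorname{div}(pJ)=\alpha(\Delta r+J\nabla\log p). \tag{11}
$$
This equation leaves $\nabla\log p$ undetermined along the kernel of $J$, and we assume nothing about the rank of $J$. The proof must therefore be global.

**Theorem 5.** *Let $d\le2$ and $\alpha>0$. Let $p,q$ be smooth positive densities on $\mathbb R^d$ with finite second moments. If they have the same minimizer, then $p=q$.*

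*Proof.* Suppose that $v=\log(q/p)$ is not constant. By (11), $J\nabla v=0$. If $d=1$, then $r$ is constant on an interval, where (11) gives the contradiction $r=x$. So let $d=2$.

**A moving frame.** On $\{\nabla v\ne0\}$, put $w=1/|\nabla v|$ and $N=w\nabla v$. Let $T$ be the unit field orthogonal to $N$ with $\det(T,N)=1$. Write $f'=T\cdot\nabla f$ and $\dot f=wN\cdot\nabla f$. Define the curvature $k$ of the level curves by $T'=kN$, so that $N'=-kT$.

The commutator of $wN$ and $T$ is $\dot T-w'N+kwT$. It annihilates $v$, because $\dot v=1$ and $v'=0$. Since $\dot T\perp T$, we obtain
$$
\dot T=w'N,\qquad (f')^{\cdot}=(\dot f)'+kwf',\qquad \dot k=w''+k^2w. \tag{12}
$$

**An equation along level curves.** Put $P=r'$, $y=x-r$ and $\mu=pw$. We have $J=PT^T$, and $T/w$ is divergence-free. So (11) becomes
$$
\mu y=-\alpha(\mu P)'. \tag{13}
$$
Since $\dot r=0$, (12) gives
$$
\dot y=wN,\qquad \dot P=kwP,\qquad (P')^{\cdot}=2kwP'+(kw)'P.
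$$

Let $W=\det(y,P)$. By (13), also $W=-\alpha\det(P',P)$. Differentiating these two expressions gives $\dot W=-w\,T\cdot P+kwW$ and $\dot W=3kwW$. Hence
$$
T\cdot P=-2kW. \tag{14}
$$
Applying the dot derivative to (14) gives
$$
w'\,N\cdot P-2k^2wW=-2(w''+k^2w)W-6k^2wW .
$$
Put $F=\mu W=\det(y,\mu P)$. By (13) and $y'=T-P$, we have $F'=\mu\,N\cdot P$. The last display thus reads $2Fw''+F'w'+6k^2wF=0$. Where $F\ne0$, this is
$$
\big(\sqrt{|F|}\,w'\big)'=-3k^2w\sqrt{|F|}\le0. \tag{15}
$$

**No complete level curve satisfies it.** The coarea formula gives
$$
\int_{\mathbb R}\int_{\{v=t,\ \nabla v\neq0\}}|F|\,ds\,dt\le\int|y||J|\,dp<\infty .
$$
By Sard's theorem, some nonempty regular level set has $\int|F|\,ds<\infty$. Parametrize one of its components by arclength $s\in\mathbb R$, periodically if it is closed. Then $F$ is integrable or periodic, so $|F|^{-1/2}$ has infinite integral on every half-line.

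Suppose that $I$ is a maximal interval on which $F\ne0$. There $H=\sqrt{|F|}\,w'$ is nonincreasing. If $H$ is negative somewhere, it stays below a negative constant up to the right end of $I$. That end cannot be finite, because $H$ would tend to zero. It cannot be infinite, because $w'=H/\sqrt{|F|}$ would make $w$ negative. So $H\ge0$, and the same argument at the left end gives $H\le0$.

By (15), $k=0$ on $I$. Then $N$ is constant, and $P$ is parallel to $N$ by (14). Hence $W=-\alpha\det(P',P)=0$, contrary to the choice of $I$.

So $F$ vanishes along the whole curve. Now $F'=\mu\,N\cdot P$ and (14) give $P=0$, and (13) gives $y=0$. This contradicts $y'=T-P$. ∎

## 4 Statistical Consequences

Fix a non-integer $\beta>2$ and $B>0$. Let $\mathcal P$ consist of the densities $p\propto e^{-|x|^2/2-U(x)}$ with $\|U\|_{C^\beta(\mathbb R^d)}\le B$. The Hölder norm is taken to dominate the suprema of $|U|$, $|\nabla U|$ and $|\nabla^2U|$. Constants here and in Appendix C depend on $d,\alpha,\beta,B$.

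**Theorem 6.** *Fix $\alpha>0$ with $\alpha(2B-1)<1$. From $n$ independent samples one can select an admissible auto-encoder, using only sample values of the loss in (1), whose chain with $h=\min(h_0,n^{-2\beta/(2\beta+d)})$ satisfies*
$$
\sup_{p\in\mathcal P}\mathbb E\,\mathrm{TV}(\pi_h,p)\le Cn^{-\beta/(2\beta+d)} .
$$

The proof is in Appendix C. This is the minimax rate, without logarithmic factors. The classical lower bound by Assouad's lemma (Tsybakov, 2009) applies because $\mathcal P$ contains the usual perturbations of the Gaussian by bumps of width $\ell=n^{-1/(2\beta+d)}$ and height $c\ell^\beta$ in the unit cube.

**Comparison with denoising.** Bengio et al. (2012) relate (1) to the denoising criterion $\mathbb E|X-r(X+\sigma\xi)|^2$, with $\xi$ standard Gaussian, through an expansion for small $\sigma$. At fixed $\sigma$ the two criteria behave differently. The example is the standard one from deconvolution (Fan, 1991).

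Let $\gamma$ be the standard Gaussian density. For small $c>0$ and all integers $k\geq1$, the density $p_k=\gamma\,(1+ck^{-\beta}\sin kx_1)$ lies in $\mathcal P$, and $\mathrm{TV}(p_k,\gamma)\asymp k^{-\beta}$. Put $\lambda=\sigma^2/(1+\sigma^2)$. After corruption, the ratio of the two densities is
$$
1+ck^{-\beta}e^{-\lambda k^2/2}\sin\frac{kx_1}{1+\sigma^2}.
$$
By Tweedie's formula, the two optimal denoisers differ by $\sigma^2$ times the gradient of the logarithm of this ratio. So $r(x)=x/(1+\sigma^2)$ has denoising excess risk at most $\varepsilon=C_\sigma e^{-\lambda k^2}$ under both laws. Any sampler that sees only $r$ misses one of them by at least a constant times $(\log(1/\varepsilon))^{-\beta/2}$. *No power of the denoising excess risk controls total variation.*

## 5 Conclusion

A contractive auto-encoder need not be weakly regularized to be a consistent generative model. The distortions that the penalty causes in the reconstruction and in the Jacobian cancel exactly in the stationary equation of the sampler. The remaining error is controlled by the excess risk and the step size, with the same exponent of the excess risk as in Pinsker's inequality.

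Several limits remain. The constant in Theorem 2 depends on the dimension, and we have not tracked that dependence. Condition (A1) excludes auto-encoders that project exactly onto a lower-dimensional manifold. The estimator in Theorem 6 is not computationally efficient. We also do not know whether Theorem 5 holds for $d\ge3$.

## A Derivation of the Properties of the Diffusion

We use reflection coupling (Lindvall and Rogers, 1986), with the splitting of Priola and Wang (2006) and a concave distance as in Eberle (2016).

**(a)** The matrix $\Sigma=(2a-\kappa I)^{1/2}$ is bounded and Lipschitz. Write the diffusion as $dX=b\,dt+\sqrt\kappa\,dB+\Sigma\,dW$, with independent Brownian motions $B,W$. Until the two copies meet, give them the same $W$ and reflect $dB$ in the hyperplane orthogonal to $X-Y$. Afterward let them move together.

Before the meeting time $\zeta$, the distance $Z=|X-Y|$ has quadratic variation rate at least $4\kappa$. Its drift is at most
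$$
K-\kappa Z+\frac{|\Sigma(X)-\Sigma(Y)|^2}{2Z}\le K'-\kappa Z
$$
for a constant $K'\ge1$. Put $z_0=(K'+1)/\kappa$, and define $\psi$ by $\psi(0)=0$ and $\psi'(z)=1+2e^{K'(z_0-z)/\kappa}$. Then $\psi$ is concave, $z\le\psi(z)\le Cz$, and
$$
2\kappa\psi''+(K'-\kappa z)\psi'\le-1 .
$$
For $z\ge z_0$ the second term alone gives this. For $z\le z_0$ the left side is at most $K'-2K'e^{K'(z_0-z)/\kappa}\le-K'$. Itô's formula and localization yield $\mathbb E\psi(Z_t)+\mathbb E(t\wedge\zeta)\le\psi(|x-y|)$, which proves (a).

**(b)** For each integer $j\geq1$, we have $\mathcal A(1+|x|^2)^j\le C_j-c_j(1+|x|^2)^j$ with $c_j>0$. Thus moments stay bounded in time, and the Krylov–Bogolyubov argument gives a stationary law with bounded moments of every order. It is unique by (a).

Since $a$ is Lipschitz and uniformly elliptic and $b$ is locally bounded, $\pi$ has a continuous density in $W^{1,s}_{\rm loc}$ for all finite $s$ (Bogachev et al., 2001). This density solves $\operatorname{div}(a\nabla\pi+(\operatorname{div}a-b)\pi)=0$. Rescaling the ball of radius $1/(1+|x|)$ about $x$ to unit size gives bounded coefficients. Harnack's inequality (GT, Theorem 8.20) then shows that $\pi(x)$ is at most $C(1+|x|)^d$ times the mass of that ball. The moment of order $2d+3$ completes the proof.

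**(c)** Let $P_t$ be the semigroup and $\bar\theta=\theta-\int\theta\,d\pi$. By (a),
$$
\int_0^\infty|P_t\theta(x)-P_t\theta(y)|\,dt\le C|x-y|.
$$
Integrating in $y$ against $\pi$ shows that $u=-\int_0^\infty P_t\bar\theta\,dt$ converges absolutely. The same display shows that $u$ is $C$-Lipschitz.

The process $u(X_t)-\int_0^t\bar\theta(X_s)\,ds$ is a martingale. By optional stopping and Itô's formula, $u$ agrees on each ball with the classical solution of $\mathcal Av=\bar\theta$ with boundary values $u$ (GT, Theorem 6.13). ∎

## B Derivation of the Step-Size Bound

Interpolate the stationary chain by
$$
dX_t=b(X_{\underline t})\,dt+\sqrt{2a(X_{\underline t})}\,dW_t,\qquad \underline t=h\lfloor t/h\rfloor,\quad X_0\sim\pi_h.
$$
The law $\mu_t$ of $X_t$ is $h$-periodic, and $\mathbb E|X_t|^2\le C$. For each fixed integer $j\geq1$, we have $\mathbb E|X_t-X_s|^2\le C_jh$ whenever $|t-s|\le(j+2)h$.

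Let $\nu=h^{-1}\int_0^h\mu_t\,dt$. For $u\in C_c^\infty$, Itô's formula and $\mu_h=\mu_0$ give
$$
\int\mathcal Au\,d\nu=\frac1h\int_0^h\mathbb E\big[(a(X_t)-a(X_0)):\nabla^2u(X_t)+(b(X_t)-b(X_0))\cdot\nabla u(X_t)\big]dt .
$$
This is at most $C\sqrt h\,[u]_\nu$ in absolute value. Proposition 3 gives $\mathrm{TV}(\nu,\pi)\le C\sqrt h$.

It remains to compare $\nu$ with $\pi_h$. Let $\Gamma_t(x,\cdot)=\mathcal N(x,2ta(x))$, and write $\approx$ for equality up to $C_j\sqrt h$ in variation norm. We claim that
$$
\mu_{s+t}\approx\mu_s\Gamma_t\qquad(s\ge0,\ 0<t\le(j+1)h). \tag{16}
$$
Condition on the path up to time $s$, and cut $[s,s+t]$ at the grid points into at most $j+2$ pieces. On a piece of length $\delta$, the increment is conditionally $\mathcal N(\delta b(Y),2\delta a(Y))$, where $Y$ is the most recent grid state. Its relative entropy with respect to $\mathcal N(0,2\delta a(X_s))$ is at most $C(\delta|b(Y)|^2+|Y-X_s|^2)$. This has expectation at most $C_jh$. The chain rule and Pinsker's inequality prove (16).

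Put $\bar\Gamma=h^{-1}\int_0^h\Gamma_{jh+t}\,dt$. By (16) and periodicity,
$$
\pi_h\approx\pi_h\Gamma_{jh},\qquad\nu\approx\pi_h\bar\Gamma,\qquad\nu\Gamma_{jh}\approx\nu\approx\nu\bar\Gamma .
$$
Hence $\pi_h-\nu\approx(\pi_h-\nu)(\Gamma_{jh}-\bar\Gamma)$. The Gaussians in these two kernels have the same mean, and their covariances differ by a scalar factor of at most $1+1/j$. So the right side has variation norm at most $C/j$ times that of $\pi_h-\nu$. Fixing $j\ge2C$ gives $\mathrm{TV}(\pi_h,\nu)\le C\sqrt h$. ∎

## C Derivation of the Minimax Rate

**Regularity.** Theorem 4(i) applies with $M_\pm=1\pm B$, so $r_*$ is admissible with constants uniform over $\mathcal P$. Put $v=r_*-x/(1+\alpha)$ and $L_0=\Delta-x\cdot\nabla$. Applying $G_\alpha$ to $(1-\alpha L)x=(1+\alpha)x+\alpha\nabla U$ shows that $v=-\frac\alpha{1+\alpha}G_\alpha\nabla U$, which is bounded. By (10),
$$
v-\alpha L_0v=-\alpha J\nabla U .
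$$

For $\lambda>0$ and $0<s<1$, the bounded solution of $\lambda v-L_0v=f$ satisfies $\|v\|_{C^{s+2}}\le C_{\lambda,s}\|f\|_{C^s}$ (Da Prato and Lunardi, 1995). Differentiating the equation replaces $\lambda$ by $\lambda+1$, so this estimate holds for all non-integer $s>0$. A bound on $J$ in $C^s$ with $s\le\beta-1$ therefore gives one in $C^{s+1}$. Since $J$ is bounded and Lipschitz, we can start from $s=\beta-\lfloor\beta\rfloor$ and obtain $\|v\|_{C^{\beta+1}}\le C$.

**A finite class.** Let $\mathcal F$ be the set of minimizers $r_*$ for $p\in\mathcal P$, and put $\delta=n^{-\beta/(2\beta+d)}$. For $j\in\mathbb Z^d$, put $\delta_j=\delta e^{|j|^2/16}$. The restrictions of $\mathcal F$ to $j+[0,1]^d$ can be partitioned into at most $\exp(C\delta_j^{-d/\beta})$ sets of $C^1$ diameter $\delta_j$. This follows from van der Vaart and Wellner (1996, Theorem 2.7.1), applied to $v$ and $Dv$.

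Choose one member of each nonempty cell of the common refinement. Since $p\asymp\gamma$ uniformly on $\mathcal P$, the resulting set $\mathcal F_\delta$ is a $C\delta$-net in every norm $\|\cdot\|_p$. Moreover, $\log|\mathcal F_\delta|\le C\delta^{-d/\beta}=Cn\delta^2$.

Let $\ell_r$ be the integrand of (1). For $r,r'\in\mathcal F$ and $\varphi=r-r'$, we have $|\ell_r-\ell_{r'}|\le C((1+|x|)|\varphi|+|D\varphi|)$. Gaussian integration by parts gives
$$
\int|x|^2|\varphi|^2d\gamma\le2d\int|\varphi|^2d\gamma+4\int|D\varphi|^2d\gamma.
$$
Therefore $\operatorname{Var}_p(\ell_r-\ell_{r'})\le C\|r-r'\|_p^2$.

**Selection.** We use the median-of-means rule of Lecué and Lerasle (2020). Let $k$ be the least odd integer above $8(\log|\mathcal F_\delta|+n\delta^2)$. We may assume that $n$ is large enough that $k\le n$. Form $k$ disjoint blocks of $\lfloor n/k\rfloor$ samples. Let $\Delta(r,r')$ be the median of the block averages of $\ell_r-\ell_{r'}$. Choose $\hat r\in\mathcal F_\delta$ to minimize $\max_{r'\in\mathcal F_\delta}\Delta(r,r')$.

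Fix $r_0\in\mathcal F_\delta$ with $\mathcal E_p(r_0)\le C\delta^2$. By Chebyshev's inequality, a block average of $\ell_r-\ell_{r_0}$ misses its mean by more than $C\delta\|r-r_0\|_p$ with probability at most $1/4$. By Hoeffding's inequality, the median does so with probability at most $e^{-k/8}$. Thus, with probability at least $1-e^{-n\delta^2}$, every $r\in\mathcal F_\delta$ satisfies
$$
\Delta(r,r_0)\ge\mathcal E_p(r)-\mathcal E_p(r_0)-C\delta\|r-r_0\|_p\ge\tfrac12\mathcal E_p(r)-C\delta^2 .
$$
Since $\Delta$ is antisymmetric, $\max_{r'}\Delta(r_0,r')\le C\delta^2$ on this event. The choice of $\hat r$ then gives $\Delta(\hat r,r_0)\le C\delta^2$, and hence $\mathcal E_p(\hat r)\le C\delta^2$. By Theorem 2,
$$
\mathbb E\,\mathrm{TV}(\pi_h,p)\le C(\delta+\sqrt h)+e^{-n\delta^2}\le C\delta .
$$
This proves Theorem 6. ∎
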